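# How Wide Must a Frozen Language Model Be to Verify Implicitly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Razin et al. (2025) proved that an *implicit reward model (IM-RM)* can verify responses with any margin $\delta$ without becoming a good generator. Their proof allows an arbitrary distribution over responses, whereas their analysis of training freezes the hidden representations. We show that carrying the first result into the second setting can have an exponential cost. We construct $D$-dimensional representations on which an *explicit reward model (EX-RM)* verifies every task in a family by changing only its linear head, with normalized margin $\rho\ge D^{-4}$. Any single frozen backbone on which IM-RMs with coefficient $\beta$ verify the same family with margin $\delta\ge\beta/50$ needs dimension or logits of size $2^{\Omega(D)}$. The backbone may be designed for the family and use unlimited computation. The bound holds for every sufficiently diffuse reference distribution, already with two-token responses, and its exponent is optimal up to a logarithmic factor. For a variant of the family, dimension $2^{D^{\Omega(1)}}$ is needed however large the logits are. In the other direction, margin $\beta\rho/2$ is always attainable in quasi-polynomial dimension. The separation thus concerns margins, and does not arise for accuracy alone.

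## 1 Introduction

A language model can be turned into a reward model in two standard ways. An EX-RM places a linear head on the representation of a complete response. An IM-RM scores the response by its log probability relative to a reference distribution (Rafailov et al., 2023). IM-RMs often generalize worse. One proposed reason is that they have more to represent, since the optimal policy for a reward encodes a value function over prefixes (Swamy et al., 2025; Shi et al., 2025).

Razin et al. (2025) showed that verification asks for less than this argument suggests. By their Theorem 1, an IM-RM can separate correct from incorrect responses with margin $\delta$ while raising the probability of a correct response by a factor of at most $e^{\delta/\beta}$. They then traced the generalization gap to training dynamics. Their Theorem 2 assumes frozen hidden representations, single-token responses, and that both reward model types can fit the data.

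The two theorems use different models. The first may choose any distribution, while the second may choose only an unembedding matrix. We ask how far the first can be strengthened toward the second. If one frozen backbone lets EX-RMs verify a family of tasks, is there a frozen backbone of comparable width that lets IM-RMs do so?

For single-token responses there is. From two tokens on, the width or the logits may have to be exponentially large (Section 3). The reason is that an IM-RM must divide probability among the possible first tokens before it sees the rest of a response. To be a verifier, it has to prefer an opening whose continuations are almost all correct over one whose continuations are all incorrect. Although each continuation is judged by a linear function, we show that no small collection of features makes this comparison linear. Gradient descent on such tasks then takes exponentially many steps, on any frozen backbone with bounded representations.

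We also determine where this cost begins (Section 4). If EX-RMs have normalized margin $\rho$, then IM-RMs reach margin $\beta\rho/2$ in quasi-polynomial dimension. Exceeding $\beta\rho$ by a factor $A$ can require size exponential in $A^{2/7}$.

The conclusion of Razin et al. that verifying does not require generating is left intact. On our hard prompts, a uniform reference over binary tokens already generates a correct response about half the time. Implicit verification is difficult there even though generation and explicit verification are both easy.

## 2 Preliminaries

Let $\mathcal V$ be a finite vocabulary containing the tokens $0$ and $1$. Prompts are finite token sequences, and responses lie in $\mathcal V^L$. A *backbone* is an arbitrary map from a prompt $x$ and a response prefix $y_{<l}$ to a vector $h_{x,y_{<l}}\in\mathbb R^{D'}$. Together with an unembedding matrix $U\in\mathbb R^{|\mathcal V|\times D'}$, it defines the language model
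$$\pi_U(y|x)=\prod_{l=1}^{L}\mathrm{softmax}(Uh_{x,y_{<l}})_{y_l}.$$

### 2.1 Reward Models

**Explicit reward model.** Given representations $\phi(x,y)$ in the unit ball of $\mathbb R^D$ and a head $w$, the reward is $\langle w,\phi(x,y)\rangle$.

**Implicit reward model.** Given $\beta>0$ and a reference distribution $\pi_{\rm ref}$ with full support, the reward is $\beta\ln\frac{\pi_U(y|x)}{\pi_{\rm ref}(y|x)}$.

We allow the IM-RM its own backbone, which may contain $\phi$ and anything computed from it. This only strengthens the lower bounds.

### 2.2 Measuring Verification via Margins

A *task* $(\mathcal X,\mathcal C)$ consists of valid prompts $\mathcal X$ and a set $\mathcal C(x)$ of correct responses for each of them.

**Definition 1** (Razin et al., 2025). The margin of a reward model $r$ on a prompt $x$ is
$$\mathrm{mar}_r(x):=\min_{y\in\mathcal C(x)}r(x,y)-\max_{y\notin\mathcal C(x)}r(x,y),$$
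or $+\infty$ if either set is empty. The model is a *verifier with margin $\delta$* if $\mathrm{mar}_r(x)\ge\delta$ for all $x\in\mathcal X$.

We study the tasks that are easy for EX-RMs.

**Definition 2.** For $\rho\in(0,1]$, the family $\mathcal T(\phi,\rho)$ has one task for each unit vector $u\in\mathbb R^D$:
$$\mathcal X_u:=\{x:|\langle u,\phi(x,y)\rangle|\ge\rho\text{ for all }y\},\qquad \mathcal C_u(x):=\{y:\langle u,\phi(x,y)\rangle>0\}.$$

The EX-RM with head $\frac{\delta}{2\rho}u$ verifies task $u$ with margin $\delta$. The next definition asks the same of IM-RMs with frozen representations.

**Definition 3.** A backbone *supports* $\mathcal T(\phi,\rho)$ *at margin $\delta$* if, for every $u$, some unembedding matrix $U_u$ gives an IM-RM that verifies task $u$ with margin $\delta$.

The backbone may depend on $\phi,\rho,\delta,\beta$ and $\pi_{\rm ref}$. Like a pretrained backbone, it may not depend on the task $u$. Besides its dimension $D'$, we track
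$$\Lambda:=\sup_{u,x}\|U_uh_x\|_\infty,\qquad B:=\sup_{x,y,l}\|h_{x,y_{<l}}\|,\qquad R:=\sup_u\|U_u-U(0)\|_F,$$
where $x$ ranges over all prompts and $U(0)$ is any fixed initialization.

## 3 Can a Frozen Backbone Support IM-RMs Whenever It Supports EX-RMs?

We first isolate what an IM-RM must compute before the response begins (Section 3.1). We then show that this can need exponentially many features (Section 3.2) and draw a consequence for training (Section 3.3).

### 3.1 Theory: An IM-RM Must Commit at the First Token

For a language model $\pi$, denote the shift in the log odds of the first token by
$$s(x):=\ln\frac{\pi(1|x)}{\pi(0|x)}-\ln\frac{\pi_{\rm ref}(1|x)}{\pi_{\rm ref}(0|x)}.$$

**Lemma 1.** *Let $b\in\{0,1\}$ and $q\in[0,1)$. Suppose that every response to $x$ beginning with $1-b$ is incorrect, and that $\pi_{\rm ref}(\mathcal C(x)\mid x,\,y_1=b)\ge1-q$. Then the IM-RM $r$ induced by $\pi$ satisfies*
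$$\mathrm{mar}_r(x)/\beta\le(2b-1)\,s(x)-\ln(1-q).$$

*Proof.* For each token $v$,
$$\frac{\pi(v|x)}{\pi_{\rm ref}(v|x)}=\mathbb E_{\pi_{\rm ref}}\big[e^{r(x,y)/\beta}\,\big|\,y_1=v\big].$$
For $v=b$, this is at least $(1-q)\min_{y\in\mathcal C(x)}e^{r(x,y)/\beta}$. For $v=1-b$, it is at most $\max_{y\notin\mathcal C(x)}e^{r(x,y)/\beta}$. Divide and take logarithms. ∎

### 3.2 Theory: IM-RMs Can Need Exponentially Wider Backbones

Our lower bounds require that the first token does not nearly determine the response.

**Assumption 1.** The reference is *$m$-diffuse*: $\pi_{\rm ref}(y\mid x,\,y_1=b)\le1/m$ for all prompts $x$, responses $y$ and $b\in\{0,1\}$.

The uniform reference qualifies when $|\mathcal V|^{L-1}\ge m$. Examples are two-token responses over $m$ tokens, and binary responses of length $1+\log_2m$.

**Theorem 1.** *Let $k\ge2$ be an integer, let $m\ge256k$ be a power of two, and suppose Assumption 1 holds. Set $D=3m$ and $\rho=1/(150mk^{5/2})$. There are $D$-dimensional representations $\phi$ and a finitely supported distribution $P$ over pairs $(u,x)$ with $x\in\mathcal X_u$ such that the following holds. For every backbone and all unembedding matrices $\{U_u\}$, the resulting IM-RMs $r_u$ satisfy*
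$$\mathbb E_{(u,x)\sim P}\big[\mathrm{mar}_{r_u}(x)\big]\le\beta\Big(\frac{3k}{m}+2^{1-k}\min\big\{\Lambda\sqrt{D'},\,BR\big\}\Big).$$

*Proof sketch (full proof in Appendix A.1).* A prompt names $2m$ orthonormal directions, which serve as the representations of $m$ groups of continuations for each opening. The projections of $u$ on these directions determine which groups are correct. We give two distributions over the projections. Under one, opening $1$ is almost always correct and opening $0$ never is. Under the other, the roles are reversed. The two agree on all polynomials of degree $k$.

Averaging $s$ over rotations yields a function of the projections that is exponentially close to such a polynomial, unless the backbone is large. Hence $s$ is nearly uncorrelated with the right opening, and Lemma 1 applies. ∎

Rearranging the bound gives the separation.

**Corollary 1.** *In the setting of Theorem 1, suppose a backbone supports $\mathcal T(\phi,\rho)$ at margin $\delta$.*

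1. *If $m=256k$ and $\delta\ge\beta/50$, then $\min\{\Lambda\sqrt{D'},BR\}\ge2^{D/768-8}$. Here $\rho\ge D^{-4}$.*
2. *If $\delta\ge600k^{7/2}\beta\rho$, that is, $\delta\ge4\beta k/m$, then $\min\{\Lambda\sqrt{D'},BR\}\ge2^k/D$.*

The margin in the first item is modest. At $\beta=0.01$, the default in the experiments of Razin et al., it corresponds to a Bradley–Terry preference probability of about $0.50005$.

Corollary 1 leaves open that a narrow backbone could succeed with enormous logits. The next theorem excludes this for a variant of the family, with a smaller exponent that we have not optimized.

**Theorem 2.** *Let $k\ge2$ be a power of two, let $m=256k$, and suppose Assumption 1 holds. There are representations $\phi$ of dimension $D=m^{40}+1$ and a value $\rho\ge1/D$ such that every backbone supporting $\mathcal T(\phi,\rho)$ at margin $\delta\ge\beta/50$ has*
$$D'\ge2^k=2^{\Omega(D^{1/40})}.$$
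*No bound on logits, norms or precision is assumed.*

*Proof sketch (full proof in Appendix A.2).* We add a bias so that opening $1$ is the right one for almost all independently drawn tasks and prompts. Forster's theorem rescales $s$, preserving its signs, so that its average over these pairs is of order at least $1/D'$. The argument of Theorem 1 forces the approximating polynomial to nearly vanish on a grid. By interpolation it nearly vanishes on the typical pairs too, so $D'$ must be large. ∎

Both proofs use only that the first token's log odds is an inner product between a task vector and a prompt vector. The distribution of later tokens could depend on the task in any way.

### 3.3 Learning Gap Between EX-RMs and IM-RMs

Let $\ell(a):=\ln(1+e^{-a})$. The Bradley–Terry loss of the worst-ranked pair on a prompt is $\ell(\mathrm{mar}_r(x))$. Consider training on task $u$ by repeatedly drawing a fresh prompt from $P(\cdot|u)$ and taking a gradient step on its worst-ranked pair. Let $\mathcal L_t$ be the expected worst-pair loss after $t$ steps, averaged over the task, the training run and a fresh prompt.

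**Corollary 2.** *In the setting of Theorem 1, the following hold for all $T\ge1$.*

- ***The EX-RM learns in polynomially many steps.*** *With zero initialization and learning rate $1/4$,*
$$\frac1T\sum_{t<T}\mathcal L_t\le\frac{2+\rho^{-2}\ln^2T}{T}.$$
- ***The IM-RM stays near the trivial loss.*** *For any frozen backbone, task-independent initialization and learning rate $\eta$,*
$$\mathcal L_T\ge\ln2-\beta\Big(\frac{3k}{2m}+3\eta\beta B^2L\cdot\frac{T}{2^k}\Big).$$

The proof is in Appendix A.3. The second bound holds for any choice of training pairs. It needs no distribution shift and no unseen tokens.

## 4 Theory: Single Tokens and Small Margins Are Cheap

The next theorem shows that the response length, the margin and the exponent in Corollary 1 cannot be improved by much.

**Theorem 3.** *For all $\phi$, $\rho$ and $\pi_{\rm ref}$, the family $\mathcal T(\phi,\rho)$ is supported by a backbone in each of the following cases.*

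1. ***Single tokens.*** *$L=1$, the margin is arbitrary, and $D'=|\mathcal V|(D+1)$.*
2. ***Small margins.*** *For any integer $j\ge1$,*
$$\delta=\beta\rho\min\Big\{\frac12,\Big(\frac{\rho}{4L}\Big)^{1/j}\Big\},\qquad D'=|\mathcal V|\binom{D+j}{j}.$$
*All logits are within $1$ of the reference's log probabilities.*
3. ***Arbitrary margins.*** *$D'\le|\mathcal V|(5/\rho)^D$. All logits are within $\delta/\beta$ of the reference's log probabilities.*

*Proof sketch (full proof in Appendix A.4).* For single tokens, the backbone lists $\phi(x,v)$ for every token $v$. For small margins, we multiply $\pi_{\rm ref}$ by $1+\epsilon\langle u,\phi\rangle$. The resulting next-token probabilities depend on $u$ only through its inner products with conditional means of $\phi$, and a Taylor expansion makes their logarithms approximately linear in polynomial features. For arbitrary margins, the backbone stores the distribution of Razin et al. for every task in a net. ∎

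**The exponent.** For a uniform binary reference, $\rho\ge D^{-4}$ and constant $\delta/\beta$, the third item gives dimension $2^{O(D\log D)}$ with bounded logits. Corollary 1 matches this up to the logarithm in the exponent. In the worst case, a backbone can do little better than tabulate the tasks.

**The threshold.** Taking $j=\lceil\log_2(4L/\rho)\rceil$ gives margin $\beta\rho/2$ in dimension $|\mathcal V|(D+1)^{O(\log(4L/\rho))}$. By Corollary 1, a margin larger by a factor of order $k^{7/2}$ can cost $2^k/D$. For $L$ and $1/\rho$ polynomial in $D$, the largest margin that quasi-polynomial size can always deliver is therefore $\beta\rho$, up to polylogarithmic factors.

**Accuracy.** Taking $j=1$ gives the positive margin $\beta\rho^2/(4L)$, and hence perfect accuracy, in dimension $|\mathcal V|(D+1)$. This is a frozen-backbone counterpart of Theorem 1 of Razin et al., restricted to small margins.

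## 5 Related Work

**Explicit and implicit reward models.** The closest work is Razin et al. (2025), from which we take the definition of a verifier and the frozen setting. Rafailov et al. (2024) interpret implicit rewards as value functions, and the identity behind Lemma 1 is a form of that observation. Swamy et al. (2025) and Shi et al. (2025) argue that the optimal policy is harder to represent than its reward. Shi et al. also prove a statistical separation for sparse rewards over given features. Our bounds range over all features and all verifiers, including those far from the optimal policy.

Dong et al. (2026) bound the excess loss of reward models for a given embedding. Zhang et al. (2026) argue that the implicit class is richer because its readout has more parameters. Our results show that these parameters need not suffice to match the margins of a single linear head.

**Limits of autoregressive models.** Lin et al. (2021) show, under complexity assumptions, that efficiently computable sequence weights may lack efficiently computable next-token probabilities. Feng and Zhong (2024) give conditional circuit separations between rewards and optimal policies. Our bounds are unconditional and allow unlimited computation, but require a backbone shared across tasks. They also differ from the softmax bottleneck (Yang et al., 2018), which disappears once the dimension reaches the vocabulary size.

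**Margin and dimension complexity.** Limits of linear representations of concept classes were established by Ben-David et al. (2002) and Forster (2002). The comparison in Lemma 1 is related to the problem that Vereshchagin (1995) used to separate AM from PP relative to an oracle. Klauck (2011) transferred that separation to communication complexity using the pattern matrix method (Sherstov, 2011), and Bouland et al. (2017) obtained a related sign-rank separation.

We follow their general plan of matching moments and then lifting to matrices. Our lifting places all responses on one sphere, which is what makes the exponent linear in $D$. It draws on the harmonic analysis of Klartag and Regev (2011) and the hidden-direction constructions of Diakonikolas et al. (2017). Quadratically spaced nodes appear in Špalek (2008). The use of Forster's theorem follows Razborov and Sherstov (2010), and the extrapolation step is in the spirit of Sherstov and Wu (2019). The conditional means in Theorem 3 are successor features (Dayan, 1993; Barreto et al., 2017).

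## 6 Conclusion

Every task has an IM-RM verifier, but a frozen backbone that makes such verifiers available for a family of tasks may have to be exponentially larger than one that serves EX-RMs. The gap is absent for single-token responses and for margins below $\beta\rho/2$, up to quasi-polynomial factors. It appears with two tokens and a margin that is a small constant fraction of $\beta$.

### 6.1 Limitations and Future Work

**Frozen representations.** A backbone trained separately for each task escapes the lower bounds. Our results show that such training can be necessary, and leave open how hard it is.

**Worst-case families.** The representations are constructed, and the constants make the bounds asymptotic. We do not claim that pretrained representations have this geometry, and we report no experiments.

**Margins.** Theorem 1 bounds the mean margin of the worst-ranked pair. It does not say that most prompts fail, or that accuracy on a fixed set of pairs is low.

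## References

- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.
- S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. JMLR, 2002.
- A. Bouland, L. Chen, D. Holden, J. Thaler, and P. N. Vasudevan. On the power of statistical zero knowledge. FOCS, 2017.
- P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 1993.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- J. Dong et al. The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291, 2026.
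- G. Feng and H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248, 2024.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
- H. Klauck. On Arthur Merlin games in communication complexity. CCC, 2011.
- C.-C. Lin, A. Jaech, X. Li, M. Gormley, and J. Eisner. Limitations of autoregressive models and their alternatives. NAACL, 2021.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- R. Rafailov, J. Hejna, R. Park, and C. Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. COLM, 2024.
- A. Razborov and A. Sherstov. The sign-rank of AC$^0$. SIAM J. Computing, 2010.
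- N. Razin, Y. Lin, J. Yao, and S. Arora. Why is your language model a poor implicit reward model? arXiv:2507.07981, 2025.
- A. Sherstov. The pattern matrix method. SIAM J. Computing, 2011.
- A. Sherstov and P. Wu. Near-optimal lower bounds on the threshold degree and sign-rank of AC$^0$. STOC, 2019.
- R. Shi, M. Song, R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. arXiv:2505.19770, 2025.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- G. Swamy, S. Choudhury, W. Sun, Z. S. Wu, and J. A. Bagnell. All roads lead to likelihood: The value of reinforcement learning in fine-tuning. arXiv:2503.01067, 2025.
- N. Vereshchagin. Lower bounds for perceptrons solving some separation problems and oracle separation of AM from PP. ISTCS, 1995.
- Z. Yang, Z. Dai, R. Salakhutdinov, and W. Cohen. Breaking the softmax bottleneck. ICLR, 2018.
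- W. Zhang, W. Zhou, H. Cai, and Z. Qi. Towards bridging the gap between offline and iterative alignment via preference distillation. arXiv:2609.06893, 2026.

## Appendix A: Deferred Proofs

We index the coordinates of $\mathbb R^{2m}$, and the first $2m$ columns of an $n\times n$ matrix, by pairs $(b,i)\in\{0,1\}\times[m]$. The coordinates with first index $b$ form *half $b$*.

For $t\in\mathbb R^{2m}$ with $\|t\|\le1$, define a distribution $\Pi_t$ over pairs $(u,Q)$ as follows. Draw $Q$ from the Haar measure on the orthogonal group $O(n)$. Independently, draw $v$ uniformly from the unit sphere of $\mathbb R^{n-2m}$, and set
$$u:=Q\big(t,\sqrt{1-\|t\|^2}\,v\big).$$
Then $\langle u,Q_{b,i}\rangle=t_{b,i}$. For every $t$, the marginal of $u$ is uniform and the marginal of $Q$ is Haar.

### A.1 Proof of Theorem 1

The proof uses Lemmas 2 and 3, which follow it.

**The representations.** Let $n=D=3m$. Fix finite $(\rho/2)$-nets of the unit sphere and of $O(n)$, the latter in operator norm. Write $\hat u$ and $\hat Q$ for nearest net points, with ties broken by a fixed order. Name each $\hat Q$ by a distinct prompt, and let $\phi$ vanish on all other prompts.

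For the prompt $x$ naming $\hat Q$ and each $b\in\{0,1\}$, split the responses beginning with $b$ into $m$ groups, each of conditional reference probability at most $2/m$. Under Assumption 1, this is achieved by placing each response in turn in the currently lightest group. Set $\phi(x,y):=\hat Q_{b,i}$ for $y$ in group $(b,i)$. Responses beginning with any other token receive the representation of group $(0,1)$.

**The distribution.** Let $\lambda_+$ and $\lambda_-$ be as in Lemma 2. Let $\mu_b$ be the distribution on $\mathbb R^{2m}$ whose half $b$ follows $\lambda_+$ and whose other half independently follows $\lambda_-$. A monomial factors over the two halves, so Lemma 2(b) gives
$$\mathbb E_{\mu_1}[p]=\mathbb E_{\mu_0}[p]\quad\text{for every polynomial }p\text{ of degree at most }k.\tag{1}$$

To sample from $P$, draw a uniform bit $b$, then $z\sim\mu_b$, then $(u,Q)\sim\Pi_t$ with $t=2\rho z$. Output $\hat u$ and the prompt $x$ naming $\hat Q$. By Lemma 2(a),
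$$\|t\|^2\le4\rho^2\cdot580m^2k^5\le1/8.$$

Every coordinate of $t$ has magnitude at least $2\rho$, and rounding changes each inner product $\langle u,Q_{b',i}\rangle$ by at most $\rho$. Thus $x\in\mathcal X_{\hat u}$, and a group is correct exactly when its coordinate of $z$ is positive. All groups in half $1-b$ are incorrect, and at most $k$ groups in half $b$ are. Lemma 1 with $q=2k/m\le1/128$ gives
$$\mathrm{mar}_{r_{\hat u}}(x)/\beta\le(2b-1)\,s_{\hat u}(x)+3k/m,\tag{2}$$
where $s_{\hat u}$ is the log odds shift of $\pi_{U_{\hat u}}$.

**Bounding the correlation.** Suppose that
$$s_{\hat u}(x)=\langle a(u),c(Q)\rangle+f(x)\tag{3}$$
for some bounded measurable functions $a$, $c$ and $f$. The prompt is independent of $b$, so $\mathbb E[(2b-1)f(x)]=0$. Since $n-2m\ge256k$, we have
$$\|t\|^2+2\sqrt{k/(n-2m)}\le1/4.$$
By Lemma 3, $\mathbb E_{\Pi_t}\langle a(u),c(Q)\rangle$ is within $2^{-k}\|a\|\|c\|$ of a fixed polynomial in $t$ of degree at most $k$. By (1), that polynomial is uncorrelated with $2b-1$. Therefore
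$$\mathbb E[(2b-1)\,s_{\hat u}(x)]\le2^{-k}\|a\|\|c\|.\tag{4}$$

We give two decompositions of the form (3). Let $e_0,e_1\in\mathbb R^{|\mathcal V|}$ be the basis vectors of the two tokens. First, take
$$a=(U_{\hat u}-U(0))^\top(e_1-e_0),\qquad c=h_x.$$
This has $\|a\|\|c\|\le\sqrt2BR$.

Second, the finite matrix with entries $(e_1-e_0)^\top U_{\hat u}h_x$ has rank at most $D'$ and entries of magnitude at most $2\Lambda$. Take its singular value decomposition $\sum_i\sigma_ia_i(\hat u)c_i(x)$, with $\{a_i\}$ and $\{c_i\}$ orthonormal under the marginals of $\hat u$ and $x$. Put $a=(\sqrt{\sigma_i}a_i)_i$ and $c=(\sqrt{\sigma_i}c_i)_i$. Then
$$\|a\|\|c\|=\sum_i\sigma_i\le\sqrt{D'\textstyle\sum_i\sigma_i^2}\le2\Lambda\sqrt{D'}.$$
Substituting the better decomposition into (4) and averaging (2) proves the theorem. ∎

#### A.1.1 Auxiliary Lemmas

**Lemma 2.** *Let $m$ be a power of two and $2\le k\le m$. Put $\tau_j:=-1-16mj^2$ for $j=0,\dots,k$. There are distributions $\lambda_+,\lambda_-$ on $\{1,\tau_0,\dots,\tau_k\}^m$ with the following properties.*

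*(a) Under $\lambda_-$ all entries are negative, and under $\lambda_+$ at most $k$ are. Under both, the squared norm is at most $290m^2k^5$.*

*(b) Every polynomial of degree at most $k$ has the same mean under $\lambda_+$ and $\lambda_-$.*

*(c) Every vector obtained from $\pm(1,\dots,1)$ by replacing at most $k$ entries with values in $\{\tau_1,\dots,\tau_k\}$ has probability at least $(2m(k+1))^{-k}$ under $\lambda_\pm$.*

*Proof.* **One coordinate.** By Lagrange interpolation, $f(1)=\sum_{j=0}^k\omega_jf(\tau_j)$ for all univariate $f$ of degree at most $k$, and $\sum_j\omega_j=1$. An affine change of variable sends $\tau_j$ to $j^2$ and $1$ to $-\alpha$, where $\alpha=1/(8m)$. For $j\ge1$,
$$|\omega_j|=\frac{\alpha}{j^2}\prod_{\substack{1\le i\le k\\i\ne j}}\frac{i^2+\alpha}{|j^2-i^2|}\le\frac{\alpha}{j^2}\,e^{\alpha\pi^2/6}\,\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2\alpha}{j^2}\,e^{\alpha\pi^2/6}.$$
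Since $\alpha\le1/16$, summing gives $\sum_{j\ge1}|\omega_j|\le4\alpha=1/(2m)$.

Define distributions $E_+,E_-$ on $\{\tau_0,\dots,\tau_k\}$ by
$$E_\pm(\tau_j):=\frac1{2(k+1)}+(m-1)\max\{\mp\omega_j,0\}\qquad(j\ge1),$$
with the remaining mass on $\tau_0$. That mass is also at least $1/(2(k+1))$. For $f$ of degree at most $k$,
$$\mathbb E_{E_-}f-\mathbb E_{E_+}f=(m-1)\sum_{j\ge1}\omega_j\big(f(\tau_j)-f(\tau_0)\big)=(m-1)\big(f(1)-f(-1)\big).$$
Let $\nu_\pm$ equal $\pm1$ with probability $1-1/m$ and follow $E_\pm$ otherwise. The identity says that $\nu_+$ and $\nu_-$ have the same first $k$ moments.

**All coordinates.** Identify $[m]$ with the field of $m$ elements. Let $S$ be the set of roots of a uniformly random monic polynomial of degree $k$. Then $|S|\le k$. The values of the polynomial at any $k$ distinct points are independent and uniform, so the events $i\in S$ are $k$-wise independent with probability $1/m$.

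To sample $\lambda_\pm$, set the coordinates outside $S$ to $\pm1$ and draw those in $S$ independently from $E_\pm$. Property (a) follows, since $m+k(17mk^2)^2\le290m^2k^5$. Any $k$ coordinates are independent with law $\nu_\pm$, which gives (b).

Finally, every set of size at most $k$ is the root set of some monic polynomial of degree $k$: use repeated roots, or an irreducible polynomial for the empty set. It therefore has probability at least $m^{-k}$, which gives (c). ∎

**Lemma 3.** *Let $n\ge2m+2$, and let $a(u)$ and $c(Q)$ be bounded measurable functions with values in a Euclidean space. Write $\|a\|^2=\mathbb E\|a(u)\|^2$ and $\|c\|^2=\mathbb E\|c(Q)\|^2$. There is a polynomial $p$ of degree at most $k$ such that, for all $\|t\|\le1$,*
$$\big|\mathbb E_{\Pi_t}\langle a(u),c(Q)\rangle-p(t)\big|\le\|a\|\|c\|\Big(\|t\|^2+2\sqrt{\tfrac{k}{n-2m}}\Big)^{k/2}.$$

*Proof.* We use two classical facts (Atkinson and Han, 2012, Chapter 2). Let $a=\sum_ja_j$ be the expansion in spherical harmonics, and let $P_j$ be the Legendre polynomial in dimension $n$, normalized by $P_j(1)=1$.

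- *Funk–Hecke formula.* If $(u,u')$ is a uniformly rotated pair of unit vectors with inner product $\theta$, then $\mathbb E\langle a(u),a(u')\rangle=\sum_jP_j(\theta)\|a_j\|^2$.
- *Laplace's integral.* $P_j(\theta)=\mathbb E(\theta+\mathrm i\sqrt{1-\theta^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

Split $a=a_{\le k}+a_{>k}$ and put $p(t):=\mathbb E_{\Pi_t}\langle a_{\le k}(u),c(Q)\rangle$. For fixed $Q$, the integrand is a polynomial of degree at most $k$ in $(t,\sqrt{1-\|t\|^2}\,v)$. Averaging over $v$ removes the odd powers of the square root. Hence $p$ is a polynomial of degree at most $k$.

Let $u'$ be built from the same $Q$ and an independent copy $v'$ of $v$. By Cauchy–Schwarz, the squared error is at most
$$\|c\|^2\,\mathbb E_Q\big\|\mathbb E_va_{>k}(u)\big\|^2=\|c\|^2\,\mathbb E\langle a_{>k}(u),a_{>k}(u')\rangle=\|c\|^2\sum_{j>k}\mathbb E[P_j(\theta)]\,\|a_j\|^2,$$
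where $\theta=\|t\|^2+(1-\|t\|^2)\langle v,v'\rangle$.

The base in Laplace's integral has modulus at most $\min\{1,|\theta|+|\xi|\}$. So for $j>k$,
$$\mathbb E|P_j(\theta)|\le\mathbb E\big(\|t\|^2+|\langle v,v'\rangle|+|\xi|\big)^k.$$
A coordinate of a uniform unit vector in $\mathbb R^d$ has $2k$-th moment at most $(2k-1)!!/d^k\le(k/d)^k$. Its $L^k$ norm is thus at most $\sqrt{k/d}$. Minkowski's inequality bounds the last display by $(\|t\|^2+2\sqrt{k/(n-2m)})^k$, as required. ∎

### A.2 Proof of Theorem 2

**The representations.** Let $n=m^{40}$, $\kappa=m^{-13}$ and $\rho=\kappa/4$. Use nets of mesh $\kappa/4$, and form prompts and groups as in Appendix A.1. Give group $(b,i)$ the representation
$$\tfrac1{\sqrt2}\big(\hat Q_{b,i},\,2\kappa(2b-1)\big)\in\mathbb R^{n+1},$$
and associate with $\hat u$ the task $\frac1{\sqrt2}(\hat u,1)$.

Let $W:=1+16mk^2$. For $z\in\mathbb R^{2m}$ with $\|z\|_\infty\le W$, set
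$$t(z)_{b,i}:=\kappa\big(z_{b,i}-2(2b-1)\big).$$
Since $W+2\le m^3$, we have $\|t(z)\|^2\le2m^{-19}$. Under $\Pi_{t(z)}$, the inner product of the task with the representation of group $(b,i)$ is within $\kappa/4$ of $\kappa z_{b,i}/2$.

Say that $z$ has *type $b$* if all its entries have magnitude between $1$ and $W$, all entries in half $1-b$ are negative, and at most $k$ entries in half $b$ are negative. For such $z$ the prompt is valid and (2) applies. Since $1/50>3k/m$, a supporting backbone satisfies $(2b-1)s_{\hat u}(x)>0$.

**Rescaling.** The matrix $s_{\hat u}(x)$ has rank at most $d:=D'+1$. Apply Lemma 4 below, with the marginals of $\hat u$ and $x$, to obtain vectors $a$ and $c$ in the unit ball. Put
$$F(z):=\mathbb E_{\Pi_{t(z)}}\langle a(\hat u),c(x)\rangle.$$
Then $F\ge0$ on vectors of type $1$, and $F\le0$ on vectors of type $0$.

Now draw $u$ and $Q$ independently, and let $t$ be the first $2m$ coordinates of $Q^\top u$. Given $t$, the pair has law $\Pi_t$. On the event $\mathcal E=\{\|t\|_\infty\le\kappa\}$, the corresponding $z$ has entries in $[1,3]$ on half $1$ and in $[-3,-1]$ on half $0$, so it has type $1$.

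A coordinate of a uniform unit vector in $\mathbb R^n$ exceeds $\kappa$ with probability at most $e^{-n\kappa^2/2}$ (Ball, 1997, Lemma 2.2). Thus $\Pr(\mathcal E^c)\le4me^{-m^{14}/2}\le m^{-k}$, and Lemma 4 gives
$$\sup_{\|z\|_\infty\le W}F(z)\ge\frac1{2d}-m^{-k}.\tag{5}$$

**$F$ is small on a grid.** We have $\|t(z)\|^2+2\sqrt{k/(n-2m)}\le m^{-18}$. By Lemma 3, some polynomial $p$ of degree at most $k$ satisfies
$$|F(z)-p(z)|\le\zeta:=m^{-9k}\qquad\text{whenever }\|z\|_\infty\le W.$$
The distribution $\mu_b$ is supported on vectors of type $b$. By (1),
$$\mathbb E_{\mu_1}F\le\mathbb E_{\mu_0}F+2\zeta\le2\zeta.$$

Let $z^0$ equal $1$ on half $1$ and $-1$ on half $0$. Let $\Sigma$ consist of the vectors obtained from $z^0$ by replacing at most $k$ entries with values in $\{\tau_1,\dots,\tau_k\}$. By Lemma 2(c), each has $\mu_1$-probability at least $(2m(k+1))^{-2k}\ge m^{-4k}$. Since $F\ge0$ on the support of $\mu_1$, it follows that $0\le F\le2\zeta m^{4k}$ on $\Sigma$. Hence $|p|\le3\zeta m^{4k}$ on $\Sigma$.

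**$F$ is small on the whole cube.** In coordinate $\iota$, take the nodes $\xi_{\iota,0}=z^0_\iota$ and $\xi_{\iota,j}=\tau_j$ for $1\le j\le k$. Newton's interpolation formula, applied in each coordinate, gives
$$p(z)=\sum_{\gamma\in\{0,\dots,k\}^{2m}}\Delta^\gamma p\;\prod_\iota\prod_{j<\gamma_\iota}(z_\iota-\xi_{\iota,j}),$$
where $\Delta^\gamma p$ is the mixed divided difference of order $\gamma$. This difference vanishes when $\sum_\iota\gamma_\iota>k$, so at most $(2m+1)^k$ terms remain.

Each remaining difference uses only values on $\Sigma$. The nodes in each coordinate are distinct integers, so
$$|\Delta^\gamma p|\le\prod_\iota(\gamma_\iota+1)\max_\Sigma|p|\le2^k\max_\Sigma|p|.$$
For $\|z\|_\infty\le W$, we obtain
$$|p(z)|\le\big(4W(2m+1)\big)^k\max_\Sigma|p|\le m^{4k}\cdot3\zeta m^{4k}=3m^{-k}.$$
Thus $F(z)\le4m^{-k}$. With (5), this gives $d\ge m^k/10$, and so $D'\ge2^k$. ∎

#### A.2.1 Auxiliary Lemma

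**Lemma 4.** *Let $s$ be a finite real matrix of rank at most $d$. Let a row $u$ and a column $x$ be drawn independently from distributions of full support. There are vectors $a(u),c(x)$ in the unit ball of $\mathbb R^d$ such that $\langle a(u),c(x)\rangle$ has the sign of $s_{u,x}$ whenever $s_{u,x}\ne0$. Moreover, for every event $\mathcal E$ on which $s_{u,x}>0$,*
$$\mathbb E\big[\langle a(u),c(x)\rangle\mathbf 1_{\mathcal E}\big]\ge\frac1{2d}-\Pr(\mathcal E^c).$$

In the application, rows and columns of probability zero are discarded. They also have probability zero under every $\Pi_t$.

*Proof.* We use Theorem 4.1 of Forster (2002). If $N\ge d$ vectors $\psi_i\in\mathbb R^d$ are such that any $d$ of them are linearly independent, then for some invertible $A$ the unit vectors $c_i=A\psi_i/\|A\psi_i\|$ satisfy $\frac1N\sum_ic_ic_i^\top=I/d$.

Write $s_{u,x}=\langle w_u,\psi_x\rangle$ in $\mathbb R^d$. A zero vector $w_u$ carries no sign constraint, so replace it by any nonzero vector. Make $N_x\ge1$ copies of each $\psi_x$, with $N:=\sum_xN_x\ge d$ and $N_x/N\le2\Pr(x)$. Perturb the copies into general position without changing any nonzero sign of $s$, and apply Forster's theorem.

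Let $a(u)$ be the normalization of $A^{-\top}w_u$, and let $c(x)$ be the mean of the $c_i$ over the copies of $x$. Signs are preserved. Let $g(u,x)\in[0,1]$ be the mean of $\langle a(u),c_i\rangle^2$ over these copies. For every $u$,
$$\mathbb E_x\,g(u,x)\ge\frac1{2N}\sum_i\langle a(u),c_i\rangle^2=\frac1{2d}.$$
On $\mathcal E$, each inner product with a copy of $x$ lies in $(0,1]$, so $\langle a(u),c(x)\rangle\ge g(u,x)$. Taking expectations completes the proof. ∎

### A.3 Proof of Corollary 2

**The EX-RM.** Fix the task $u$. Let $\ell_t(w)$ be the loss of the head $w$ on the pair used at step $t$, and set $w^*=\frac{\ln T}{2\rho}u$. Then $\ell_t(w^*)\le1/T$.

Differences of representations have norm at most $2$, and $|\ell'|^2\le\ell$. Hence $\|\nabla\ell_t(w)\|^2\le4\ell_t(w)$. By convexity, a step of size $1/4$ satisfies
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\tfrac14\ell_t(w_t)+\tfrac12\ell_t(w^*).$$
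Summing gives $\sum_{t<T}\ell_t(w_t)\le\rho^{-2}\ln^2T+2$. Each prompt is fresh and each pair is the worst-ranked one, so $\mathbb E\,\ell_t(w_t)=\mathcal L_t$.

**The IM-RM.** We have
$$\nabla_U\ln\pi_U(y|x)=\sum_{l=1}^L\big(e_{y_l}-\pi_U(\cdot|x,y_{<l})\big)h_{x,y_{<l}}^\top,$$
which has Frobenius norm at most $\sqrt2LB$. Since $|\ell'|\le1$, each step moves $U$ by at most $2\sqrt2\eta\beta LB$. After $T$ steps, $BR\le3\eta\beta B^2LT$.

Run the training for each of the finitely many tasks in the support of $P$, condition on these runs, and apply Theorem 1. The claim follows from $\ell(a)\ge\ln2-a/2$. ∎

### A.4 Proof of Theorem 3

In each case, the backbone has one block of coordinates per token $v$, and row $v$ of $U_u$ reads only that block.

**Single tokens.** Block $v$ holds $\ln\pi_{\rm ref}(v|x)$ and $\phi(x,v)$. Use the logit
$$\ln\pi_{\rm ref}(v|x)+\tfrac{\delta}{2\beta\rho}\langle u,\phi(x,v)\rangle.$$
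Reward differences then equal those of the EX-RM with head $\frac{\delta}{2\rho}u$.

**Small margins.** Let $\epsilon=\min\{1/2,(\rho/4L)^{1/j}\}$. For a prefix $g$, let $\bar\phi(x,g)$ be the mean of $\phi(x,y)$ over reference responses that begin with $g$. Consider
$$\pi^*(y|x)\propto\pi_{\rm ref}(y|x)\big(1+\epsilon\langle u,\phi(x,y)\rangle\big).$$
On $\mathcal X_u$, its IM-RM has margin at least $\beta\ln\frac{1+\epsilon\rho}{1-\epsilon\rho}\ge2\beta\epsilon\rho$. Its next-token distribution after $g$ is the softmax of the logits
$$\ln\pi_{\rm ref}(v|x,g)+\ln\big(1+\epsilon\langle u,\bar\phi(x,gv)\rangle\big).$$

Replace $\ln(1+\cdot)$ by its Taylor polynomial of degree $j$. On $[-\epsilon,\epsilon]$, this polynomial has magnitude at most $\ln2$ and error at most $\epsilon^{j+1}$. The new logit is a linear combination, with coefficients depending only on $u$, of $\ln\pi_{\rm ref}(v|x,g)$ and the monomials of degrees $1,\dots,j$ in $\bar\phi(x,gv)$. These $\binom{D+j}{j}$ numbers form block $v$.

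Each next-token log probability changes by at most $2\epsilon^{j+1}$. A difference of two rewards therefore changes by at most $4\beta L\epsilon^{j+1}\le\beta\epsilon\rho$, leaving a margin of at least $\beta\epsilon\rho$.

**Arbitrary margins.** Take a $(\rho/2)$-net of the unit sphere with at most $(5/\rho)^D$ points. For each net point $\hat u$, form the distribution used by Razin et al.:
$$\pi_{\hat u}(y|x)\propto\pi_{\rm ref}(y|x)\exp\big(\tfrac\delta\beta\,\mathbf 1[\langle\hat u,\phi(x,y)\rangle>0]\big).$$
Block $v$ lists $\ln\pi_{\hat u}(v|x,g)$ for all $\hat u$. Each of these is within $\delta/\beta$ of $\ln\pi_{\rm ref}(v|x,g)$, because the ratio of the two probabilities is a ratio of two numbers in $[1,e^{\delta/\beta}]$.

For task $u$, the unembedding matrix selects the coordinate of the nearest net point. On $\mathcal X_u$, the vectors $u$ and $\hat u$ label every response alike, so the resulting IM-RM is a verifier with margin $\delta$. ∎
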